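\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sd}{\mathcal{S}^d}
\newcommand{\Sdp}{\mathcal{S}^d_+}

\begin{document}

\title{A short convergence proof for the inexact proximal DC algorithm with sieving strategy for rank constrained least squares semidefinite programming}
\author{Claude}
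\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the inexact proximal difference-of-convex algorithm with sieving strategy (s-iPDCA), which Ding, Song and Yu introduced for rank constrained least squares semidefinite programming. Their main theorem says that the stability centers have finite length and converge to a stationary point of the penalized problem. We give a short proof that needs no nonsmooth Kurdyka--\L{}ojasiewicz theory. After the semidefinite cone and the dual ball of the Ky Fan norm are parametrized explicitly, two applications of Fermat's rule bound the gradient of one real analytic function by the step length. The classical \L{}ojasiewicz gradient inequality then bounds each step by a term of a telescoping series. The proof allows every choice of subgradients, and it treats finitely and infinitely many serious steps together.
\end{abstract}

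\section{Introduction}\label{sec:intro}
Supervised distance preserving projection (SDPP) \cite{ZSC} reduces the dimension of data by a linear map under which distances between neighboring samples imitate the distances between their responses. Ding, Song and Yu \cite{DSY} wrote this task as a rank constrained least squares semidefinite program (RCLSSDP). Following Gao and Sun \cite{GS}, they replaced the rank constraint by a difference-of-convex (DC) penalty. Their method for the penalized problem, s-iPDCA, is a variant of the DC algorithm \cite{PL} that solves each subproblem approximately and accepts the result only if the error is small relative to the step. Their main theorem \cite[Theorems 2 and 3]{DSY} states that, under a restricted isometry assumption, the whole sequence of stability centers has finite length and converges to a stationary point.

The difficulty is that both DC components are nonsmooth: one contains the semidefinite constraint and the other is a Ky Fan norm. The established remedy is a potential function that contains the conjugate of the second component, as in Banert and Bo\c{t} \cite{BB} and Liu, Pong and Takeda \cite{LPT}. One estimates the limiting subdifferential of the potential and shows that the potential is constant on the set of accumulation points. One then checks that it is semialgebraic, so that the nonsmooth Kurdyka--\L{}ojasiewicz (KL) inequality \cite{BDL} applies, and sums a recursion between consecutive step lengths as in \cite{ABS,BST}. The proof in \cite{DSY} does this with a potential in four matrix variables, after deleting the rejected steps, and it uses a separate argument when only finitely many steps are accepted. Later treatments of DC algorithms, such as those of Niu \cite{Niu} and of Yang, Hu and Toh \cite{YHT}, also rest on nonsmooth inequalities of KL type.

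An older line of work uses only the gradient inequality of \L{}ojasiewicz \cite{Loj} for real analytic functions. Absil, Mahony and Andrews \cite{AMA} applied it to smooth descent methods by comparing each step with an integral of $t^{-\theta}$. Schneider and Uschmajew \cite[Proposition 2.2]{SU} transferred the inequality to analytic objectives on varieties of low rank matrices by parametrizing the feasible set. We borrow both ideas, as well as the substitution $\U=\X\X^\top$ familiar from Burer and Monteiro \cite{BM}. The results of \cite{AMA,SU} do not cover s-iPDCA, whose objective is not differentiable.

The theorem is due to Ding, Song and Yu. Our contribution is to simplify its proof in two ways. First, we parametrize the subgradients as well as the feasible set. This costs one lemma of linear algebra, and it removes the conjugate function, the limiting subdifferential, the semialgebraicity argument and the nonsmooth KL inequality. Second, we bound each single step by the decrease of a power of the objective gap. This bound is trivial for rejected steps, so no reindexing, recursion or analysis of accumulation points is needed. Apart from textbook linear algebra and convexity, the only result we quote is the classical gradient inequality, which is the smooth special case of the inequality of \cite{BDL}.

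We use the following notation. $\Sd$ is the space of real symmetric $d\times d$ matrices, with trace inner product $\langle\cdot,\cdot\rangle$ and Frobenius norm $\|\cdot\|_F$. The positive semidefinite cone is $\Sdp$, and its normal cone at $\U\in\Sdp$ is
\[
\mathcal{N}(\U)=\{\Z\in\Sd:\langle\Z,\V-\U\rangle\le0\text{ for all }\V\in\Sdp\}.
\]
The Ky Fan norm $\|\U\|_{(r)}$ is the sum of the $r$ largest singular values of $\U$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a linear map, and a star on a linear map denotes its adjoint.

\section{Rank constrained least squares and its DC formulation}\label{sec:model}
Fix a linear map $\A:\Sd\to\mathbb{R}^p$, a vector $\bs b\in\mathbb{R}^p$, and integers $n\ge1$ and $1\le r\le d$. The RCLSSDP asks to minimize $\frac1n\|\A(\U)-\bs b\|^2$ over all $\U\in\Sdp$ of rank at most $r$. On $\Sdp$ the quantity $\langle\U,\I\rangle-\|\U\|_{(r)}$ is nonnegative, and it vanishes exactly when $\operatorname{rank}\U\le r$. With a penalty parameter $c>0$, this leads to the problem
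\begin{equation}\label{eq:P}
\min_{\U\in\Sdp}J_c(\U)=\underbrace{\tfrac1n\|\A(\U)-\bs b\|^2+c\langle\U,\I\rangle}_{f_1(\U)}-\underbrace{c\|\U\|_{(r)}}_{f_2(\U)},
\end{equation}
whose objective is nonnegative on $\Sdp$.

Since $f_2$ is a norm on $\Sd$, its convex subdifferential is
\begin{equation}\label{eq:sub}
\partial f_2(\U)=\{\W\in\B:\langle\U,\W\rangle=f_2(\U)\},
\end{equation}
where $\B=\{\W\in\Sd:\langle\Z,\W\rangle\le f_2(\Z)\text{ for all }\Z\in\Sd\}$ is the compact unit ball of the dual norm. This ball has an analytic parametrization.

\begin{lemma}\label{lem:param}
There are an open subset $\Omega$ of a Euclidean space, a compact set $\mathcal{Y}\subset\Omega$ and a real analytic map $w:\Omega\to\Sd$ such that $w(\Omega)=w(\mathcal{Y})=\B$.
\end{lemma}

\begin{proof}
We first check the known description of $\B$ (see \cite[Chapter IV]{Bha}): a matrix with spectral decomposition $\W=\sum_i\lambda_i\bs q_i\bs q_i^\top$ lies in $\B$ if and only if $\bs\lambda$ lies in the polytope
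\[
\mathcal{P}=\Big\{\bs\lambda\in\mathbb{R}^d:\ \max_i|\lambda_i|\le c,\ \sum_i|\lambda_i|\le cr\Big\}.
\]
For necessity, test with $\Z=\pm\bs q_i\bs q_i^\top$ and $\Z=\sum_i\operatorname{sign}(\lambda_i)\bs q_i\bs q_i^\top$. For sufficiency, take a spectral decomposition $\Z=\sum_j\mu_j\bs p_j\bs p_j^\top$. The numbers $t_j=\sum_i|\lambda_i|(\bs q_i^\top\bs p_j)^2$ lie in $[0,c]$ and have sum at most $cr$, so $\langle\Z,\W\rangle\le\sum_j|\mu_j|t_j\le c\|\Z\|_{(r)}$.

Let $\bs v_1,\dots,\bs v_N$ be the vertices of $\mathcal{P}$. Let $\Omega$ be the set of pairs $(\K,\bs u)$ with $\K$ a skew-symmetric $d\times d$ matrix and $\bs u\in\mathbb{R}^N\setminus\{\bs 0\}$, and put
\[
w(\K,\bs u)=e^{\K}\operatorname{Diag}\Big(\sum_{j=1}^N\frac{u_j^2}{\|\bs u\|^2}\,\bs v_j\Big)e^{-\K}.
\]
This map is analytic, and its values lie in $\B$ because $e^{\K}$ is orthogonal. Every symmetric matrix is diagonalized by a rotation, and every rotation equals $e^{\K}$ for some skew-symmetric $\K$ with $\|\K\|\le\pi$. Hence $w$ maps $\mathcal{Y}=\{(\K,\bs u)\in\Omega:\|\K\|\le\pi,\ \|\bs u\|=1\}$ onto $\B$.
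\end{proof}

\section{The inexact proximal DC algorithm with sieving strategy}\label{sec:alg}
We restate the method of \cite{DSY} with stopping tolerance zero, which is the setting of the convergence theorems there.

\begin{algo}[s-iPDCA for \eqref{eq:P}]\leavevmode
\begin{description}
\item[Step 0.] Fix $\alpha>0$, $\kappa\in(0,1)$ and a nonincreasing sequence $\epsilon_k\to0$. Take $\U^0\in\Sdp$, $\W^0\in\partial f_2(\U^0)$ and $k=0$.
\item[Step 1.] Find a trial point $\V^{k+1}$ and an error $\Del^{k+1}\in\Sd$ with $\|\Del^{k+1}\|_F\le\epsilon_{k+1}$ such that
\begin{equation}\label{eq:step}
\V^{k+1}=\operatorname*{arg\,min}_{\U\in\Sdp}\Big\{f_1(\U)-\langle\U,\W^k\rangle+\frac\alpha2\|\U-\U^k\|_F^2-\langle\Del^{k+1},\U\rangle\Big\}.
\end{equation}
\item[Step 2.] Stop if $\V^{k+1}=\U^k$.
\item[Step 3.] Test whether
\begin{equation}\label{eq:sieve}
\|\Del^{k+1}\|_F<\frac{(1-\kappa)\alpha}{2}\|\V^{k+1}-\U^k\|_F.
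\end{equation}
If so, step $k$ is \emph{serious}: put $\U^{k+1}=\V^{k+1}$ and take any $\W^{k+1}\in\partial f_2(\U^{k+1})$. If not, step $k$ is \emph{null}: put $\U^{k+1}=\U^k$ and $\W^{k+1}=\W^k$. Increase $k$ by one and return to Step 1.
\end{description}
\end{algo}

The points $\U^k$ are called \emph{stability centers}. We have $\W^k\in\partial f_2(\U^k)$ for every $k$, and the optimality condition of the convex problem \eqref{eq:step} reads
\begin{equation}\label{eq:opt}
\W^k+\Del^{k+1}-\alpha(\V^{k+1}-\U^k)-\nabla f_1(\V^{k+1})\in\mathcal{N}(\V^{k+1}).
\end{equation}

\section{Global convergence analysis}\label{sec:conv}
As in \cite{DSY}, we call $\U\in\Sdp$ \emph{stationary} for \eqref{eq:P} if $\W-\nabla f_1(\U)\in\mathcal{N}(\U)$ for some $\W\in\partial f_2(\U)$. We also keep the standing assumption of that paper, which is the following property of $\A$.

\begin{definition}[$r$-RIP]
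The map $\A$ has the \emph{$r$-restricted isometry property} if, for some $R_r\in[0,1)$, every $\U\in\Sdp$ of rank at most $r$ satisfies
\[
(1-R_r)\|\U\|_F^2\le\|\A(\U)\|^2\le(1+R_r)\|\U\|_F^2.
\]
\end{definition}

Throughout this section we write
\[
s_k=\|\U^{k+1}-\U^k\|_F,\qquad a=\kappa\alpha/2.
\]
The first statement below is the usual descent estimate, also used in \cite{DSY}. We will need its middle term.

\begin{proposition}\label{prop:descent}
Let $\A$ have the $r$-RIP. The stability centers have the following properties.
\begin{enumerate}
\item[(1)] At every step, serious or null,
\begin{equation}\label{eq:descent}
J_c(\U^{k+1})\le f_1(\U^{k+1})-\langle\U^{k+1},\W^k\rangle\le J_c(\U^k)-as_k^2.
\end{equation}
\item[(2)] They stay in a bounded set.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The first inequality holds because $\W^k\in\B$. By \eqref{eq:sub}, $J_c(\U^k)=f_1(\U^k)-\langle\U^k,\W^k\rangle$, which gives the second inequality at a null step. At a serious step, compare the minimizer $\U^{k+1}$ in \eqref{eq:step} with $\U^k$ and use \eqref{eq:sieve}:
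\[
f_1(\U^{k+1})-\langle\U^{k+1},\W^k\rangle\le J_c(\U^k)-\frac\alpha2s_k^2+\|\Del^{k+1}\|_F\,s_k\le J_c(\U^k)-as_k^2.
\]

(2) The function $\psi(\U)=\|\A(\U)\|+\langle\U,\I\rangle-\|\U\|_{(r)}$ is continuous and positively homogeneous. By the $r$-RIP it is positive on $\Sdp\setminus\{\mathbf{0}\}$. Compactness of the unit sphere gives $m>0$ with $\psi\ge m\|\cdot\|_F$ on $\Sdp$. Since $J_c(\U^k)\le J_c(\U^0)$ by (1),
\[
m\|\U^k\|_F\le\psi(\U^k)\le\|\bs b\|+\sqrt{nJ_c(\U^0)}+J_c(\U^0)/c.\qedhere
\]
\end{proof}

\subsection{Finitely many iterations of s-iPDCA}
For completeness we record the conclusion of \cite[Proposition 5(1)]{DSY} for a run that stops.

\begin{proposition}\label{prop:stop}
If s-iPDCA stops at iteration $k$, then $\U^k$ is $\epsilon_1$-stationary: the set $\nabla f_1(\U^k)+\mathcal{N}(\U^k)-\partial f_2(\U^k)$ contains a matrix of Frobenius norm at most $\epsilon_{k+1}\le\epsilon_1$.
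\end{proposition}

\begin{proof}
By \eqref{eq:opt} with $\V^{k+1}=\U^k$, this set contains $\Del^{k+1}$.
\end{proof}

\subsection{Infinitely many iterations of s-iPDCA}
Suppose now that the algorithm does not stop. The number of serious steps may be finite or infinite. By \eqref{eq:descent}, the nonnegative values $J_c(\U^k)$ decrease to a limit $\ell$. The gaps $g_k=J_c(\U^k)-\ell$ therefore satisfy
\begin{equation}\label{eq:gap}
0\le g_{k+1}\le g_{k+1}+as_k^2\le g_k,\qquad g_k\to0.
\end{equation}

We quote the following classical result \cite[p.~92]{Loj}; see also \cite[Proposition 6.8]{BiM}.

\medskip
\noindent\textbf{\L{}ojasiewicz gradient inequality.} \emph{Let $h$ be real analytic on an open subset of a Euclidean space, and let $\bar z$ be a point of that set. There are $\theta\in(0,1)$ and $C>0$ such that $|h(z)-h(\bar z)|^\theta\le C\|\nabla h(z)\|$ for all $z$ in an open neighborhood of $\bar z$.}
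\medskip

The usual covering argument (compare \cite[Lemma 6]{BST}) makes the constants uniform.

\begin{lemma}\label{lem:loj}
Let $h$ be real analytic on an open set containing a compact set $\mathcal{C}$, and let $\ell\in\mathbb{R}$. There are $\theta\in[\frac12,1)$, $\delta\in(0,1]$ and $C>0$ such that
\[
|h(z)-\ell|^\theta\le C\|\nabla h(z)\|\qquad\text{whenever }z\in\mathcal{C}\text{ and }|h(z)-\ell|<\delta.
\]
\end{lemma}

\begin{proof}
Cover the compact set $\mathcal{C}\cap h^{-1}(\ell)$ by finitely many neighborhoods of its points on which the gradient inequality holds. The uncovered part of $\mathcal{C}$ is compact, so $|h-\ell|\ge\delta$ there for some $\delta\in(0,1]$. Choose $C$ and $\theta\in[\frac12,1)$ at least as large as the finitely many constants and exponents. Raising the exponent is harmless because $|h(z)-\ell|<1$.
\end{proof}

We apply this lemma to the function
\begin{equation}\label{eq:H}
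H(\X,y)=f_1(\X\X^\top)-\langle\X\X^\top,w(y)\rangle,\qquad(\X,y)\in\mathbb{R}^{d\times d}\times\Omega,
\end{equation}
with $w$ from Lemma~\ref{lem:param}. It is real analytic because $f_1$ is a polynomial.

\begin{proposition}\label{prop:key}
Let $\A$ have the $r$-RIP, and suppose that s-iPDCA does not stop. There are $\theta\in[\frac12,1)$, $\delta\in(0,1]$ and $\rho>0$ such that every serious step $k$ with $g_k<\delta$ satisfies
\begin{equation}\label{eq:key}
g_{k+1}^\theta\le\rho s_k.
\end{equation}
\end{proposition}

\begin{proof}
Let step $k$ be serious. Put $\X_k=(\U^{k+1})^{1/2}$ and choose $y_k\in\mathcal{Y}$ with $w(y_k)=\W^k$. By Proposition~\ref{prop:descent}(2), all the pairs $(\X_k,y_k)$ lie in one compact set $\mathcal{C}\subset\mathbb{R}^{d\times d}\times\Omega$.

Every matrix $\X\X^\top$ is feasible in \eqref{eq:step}. Hence $\X_k$ is an unconstrained minimizer of
\[
\X\mapsto H(\X,y_k)+\frac\alpha2\|\X\X^\top-\U^k\|_F^2-\langle\Del^{k+1},\X\X^\top\rangle.
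\]
Every $w(y)$ lies in $\B$, and $\W^k$ maximizes $\langle\U^k,\cdot\rangle$ over $\B$ by \eqref{eq:sub}. Hence $y_k$ is a minimizer, on the open set $\Omega$, of
\[
y\mapsto H(\X_k,y)+\langle\U^{k+1}-\U^k,w(y)\rangle=f_1(\U^{k+1})-\langle\U^k,w(y)\rangle.
\]
The gradients of these two functions vanish at their minimizers, so
\begin{align*}
\nabla_{\X}H(\X_k,y_k)&=-2\big(\alpha(\U^{k+1}-\U^k)-\Del^{k+1}\big)\X_k,\\
\nabla_yH(\X_k,y_k)&=-w'(y_k)^*(\U^{k+1}-\U^k).
\end{align*}
The factors $\X_k$ and $w'(y_k)$ are bounded because $\mathcal{C}$ is compact, and $\|\Del^{k+1}\|_F\le\alpha s_k$ by \eqref{eq:sieve}. Thus $\|\nabla H(\X_k,y_k)\|\le Ls_k$ with $L>0$ independent of $k$.

Take $\theta,\delta,C$ from Lemma~\ref{lem:loj} for $H$, $\mathcal{C}$ and $\ell$. The value $H(\X_k,y_k)$ is the middle term of \eqref{eq:descent}, so $0\le g_{k+1}\le H(\X_k,y_k)-\ell\le g_k$. If $g_k<\delta$, it follows that
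\[
g_{k+1}^\theta\le\big(H(\X_k,y_k)-\ell\big)^\theta\le CLs_k.\qedhere
\]
\end{proof}

\begin{theorem}[Ding, Song and Yu \cite{DSY}]\label{thm:main}
Let $\A$ have the $r$-RIP, and suppose that s-iPDCA does not stop. Then
\[
\sum_{k=0}^\infty\|\U^{k+1}-\U^k\|_F<\infty,
\]
and the sequences $\{\U^k\}$ and $\{\V^k\}$ converge to the same stationary point of \eqref{eq:P}.
\end{theorem}

\begin{proof}
Take $\theta,\delta,\rho$ from Proposition~\ref{prop:key}, and take $k_0$ with $g_{k_0}<\delta$. We claim that for every $k\ge k_0$,
\begin{equation}\label{eq:one}
s_k\le\frac{\rho+\sqrt a}{a}\int_{g_{k+1}}^{g_k}t^{-\theta}\,dt.
\end{equation}
This is clear if $s_k=0$. Otherwise step $k$ is serious. By \eqref{eq:gap}, the range of integration contains the interval $(g_{k+1},\,g_{k+1}+as_k^2)$, and $as_k^2\le1$. For $t$ in this interval, subadditivity of $t^\theta$, inequality \eqref{eq:key} and $\theta\ge\frac12$ give
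\[
t^\theta\le g_{k+1}^\theta+(as_k^2)^\theta\le(\rho+\sqrt a)\,s_k.
\]
The integral is therefore at least $as_k^2/\big((\rho+\sqrt a)s_k\big)$, which proves \eqref{eq:one}. Summing over $k$ and using $\theta<1$, we obtain
\[
\sum_{k\ge k_0}s_k\le\frac{\rho+\sqrt a}{a}\int_0^{g_{k_0}}t^{-\theta}\,dt<\infty.
\]
Hence $\U^k$ converges to some $\bar\U\in\Sdp$.

It remains to prove stationarity. The distance $\|\V^{k+1}-\U^k\|_F$ equals $s_k$ at a serious step. At a null step it is at most $2\epsilon_{k+1}/((1-\kappa)\alpha)$, because \eqref{eq:sieve} fails. Both quantities tend to zero, so $\V^{k+1}\to\bar\U$. Since $\B$ is compact, a subsequence of $\{\W^k\}$ converges to some $\bar\W\in\B$. Along this subsequence, the identity $\langle\U^k,\W^k\rangle=f_2(\U^k)$ passes to the limit, so $\bar\W\in\partial f_2(\bar\U)$ by \eqref{eq:sub}. Finally, $\Del^{k+1}\to\mathbf{0}$, and the inequalities that define $\mathcal{N}$ are preserved under limits. Thus \eqref{eq:opt} yields $\bar\W-\nabla f_1(\bar\U)\in\mathcal{N}(\bar\U)$.
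\end{proof}

\begin{remark}
With infinitely many serious steps, Theorem~\ref{thm:main} gives Theorems 1--3 of \cite{DSY}, since deleting the null steps changes neither the length nor the limit. With finitely many serious steps, $\bar\U$ is the last stability center, and we recover Proposition 5(2) of \cite{DSY}.
\end{remark}

\begin{remark}
The $r$-RIP was used only in Proposition~\ref{prop:descent}(2), and only to ensure that $\A$ annihilates no nonzero positive semidefinite matrix of rank at most $r$. For SDPP, where $\A(\U)_i=\bs\tau_i^\top\U\bs\tau_i$ with $\bs\tau_i$ the differences of neighboring samples, this weaker condition says that the $\bs\tau_i$ span $\mathbb{R}^d$. For arbitrary $\A$, the conclusions of Theorem~\ref{thm:main} hold for every infinite run with bounded stability centers.
\end{remark}

\section{Conclusion}\label{sec:end}
We have reproved the global convergence theorem for s-iPDCA under its original hypotheses. Parametrizing both the iterates and the subgradients makes each serious step an approximate critical point of the analytic function \eqref{eq:H}. The classical gradient inequality then gives the one-step bound \eqref{eq:one}, which holds for serious and null steps alike. Finite length follows by summation, and stationarity follows by passing to the limit in the optimality condition.

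\end{document}
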